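\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tm}{t_{\rm mix}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mal}{\mathcal{M}}
\newcommand{\Hon}{\mathcal{H}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\Del}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Markov Chain Mirror Descent With Malicious Nodes:\\ Optimal Error With Sublinear Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
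\maketitle

\begin{abstract}
Markov chain mirror descent trains a model by letting it walk over a network, and can use far fewer messages than there are nodes. However, it trusts every node that it visits. If a constant fraction of the nodes of a large sparse network are malicious, almost every walk meets one of them before it mixes. We show that learning with sublinear communication is still possible, and we determine its price. Let $\alpha$ be the malicious fraction, $\tau$ the relaxation time and $\tm$ the mixing time. We propose \textsc{BranchOn}, in which one token explores a tree of random walks, without cryptography or knowledge of the topology. From all but an $O(\alpha\tau)$ fraction of the starting nodes, it optimizes convex, strongly convex and non-convex losses down to the error caused by a gradient bias of $O(\alpha\tau)$. Its number of steps exceeds the classical one by a factor $e^{O(\alpha\tm)}$, logarithms, and an arbitrarily small power of the inverse accuracy. We prove that both the error $\alpha\tau$ and a factor $e^{\Omega(\alpha\tm)}$ are unavoidable. In particular, on almost all cubic graphs with $n$ nodes, robust learning to constant accuracy takes $n^{\Theta(\alpha)}$ messages, although $o(\sqrt n)$ messages cannot produce even one trustworthy uniform sample.
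\end{abstract}

\noindent\textbf{Keywords:} Markov chain, Mirror descent, Data federation, Malicious nodes, Message complexity.

\section{Introduction}

Stochastic mirror descent is usually analyzed with independent samples. A data federation without a server cannot supply them, but it can pass the model from each node to a random neighbour. The samples then come from a Markov chain, and accuracy $\eps$ takes about $\tm/\eps^2$ steps \cite{duchi}. On an expander with $n$ nodes, this is logarithmic in $n$. Most nodes are never contacted, which is the main attraction of the approach.

Zhao \cite{zhao} studies such a method, \textsc{MarchOn}, for convex, strongly convex and non-convex losses, and leaves malicious nodes as an open problem. The existing answers have three limitations. First, the walk-based defences address nodes that delete the model \cite{chen}, whereas a malicious node can also replace it. Second, robust gossip \cite{he,gaucher} keeps the whole network active, and so gives up the advantage of a walk. Third, walks appear to face a barrier at $n/\log n$ malicious nodes \cite{adp}. A walk on a sparse expander needs about $\log n$ steps to mix, so beyond this number almost every walk is corrupted.

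In this paper, we determine what a travelling model can achieve when a fraction $\alpha$ of the nodes behave arbitrarily. The two time scales of the chain turn out to have different roles:
\[
\text{smallest gradient error}=\Theta(\alpha\tau),\qquad
\text{extra factor in the number of messages}=e^{\Theta(\alpha\tm)} .
\]
The upper bounds hold on every network, and are attained together by one method, \textsc{BranchOn}. The lower bounds hold on a family of networks of every size and relaxation time, for all protocols, even those that know the topology and send unbounded messages. On expanders, a constant fraction of malicious nodes can therefore be tolerated with $n^{O(\alpha)}$ messages. We also show that this cannot be done by repairing the chain, since robust sampling is much more expensive than robust learning.

\section{Related Work}

\subsection{Markov Chain Gradient Descent}
Duchi et al.\ \cite{duchi} analyze mirror descent with ergodic samples, and Sun et al.\ \cite{sun} treat non-convex losses. Dorfman and Levy \cite{dorfman} adapt to an unknown mixing time. Even \cite{even} and Beznosikov et al.\ \cite{beznosikov} prove sharper rates and lower bounds. Non-Euclidean geometry is studied in \cite{zhao,solodkin,fort}. In all of these works, every node follows the algorithm. Chen et al.\ \cite{chen} allow a node to delete the walks that visit it, and restore them by creating new ones. We use none of these convergence theorems.

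\subsection{Malicious Nodes in Federated Setting}
He et al.\ \cite{he} and Gaucher et al.\ \cite{gaucher} make gossip robust when malicious nodes have small weight in every neighbourhood. Dwork et al.\ \cite{dppu} introduce the almost-everywhere guarantees that we adopt: a few honest nodes, determined by the malicious set, may fail. Upfal \cite{upfal} tolerates a constant fraction of faults on known expanders. Bafna and Minzer \cite{bm} do so with polylogarithmic work per transmission, on specially constructed networks. The closest work is that of Augustine et al.\ \cite{adp}. They run random walks on unknown expanders against $o(n/\log n)$ malicious nodes in order to reach Byzantine agreement, a task that we do not address. Table~\ref{tab} compares these settings.

\begin{table}[h]
\centering\small
\caption{Robustness and communication on bounded-degree expanders, for constant accuracy.}
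\label{tab}
\renewcommand\arraystretch{1.3}
\begin{tabular}{c|c|c|c}
\hline
Algorithms & Malicious nodes & Topology & Messages\\ \hline\hline
Markov chain methods \cite{duchi,even,zhao} & None & Unknown & $\mathrm{polylog}\,n$\\ \hline
Robust gossip \cite{he,gaucher} & Few in every neighbourhood & Unknown & $\Omega(n)$ per round\\ \hline
Byzantine walks \cite{adp} & $o(n/\log n)$ & Unknown & $\Omega(n)$\\ \hline
Reliable routing \cite{bm} & $\alpha n$ & Designed, known & $\mathrm{polylog}\,n$ per transmission\\ \hline
\textbf{this paper, upper bound} & $\alpha n$ & Unknown & $n^{O(\alpha)}\,\mathrm{polylog}\,n$\\ \hline
\textbf{this paper, lower bound} & $\alpha n$ & Random, known & $n^{\Omega(\alpha)}$\\ \hline
\end{tabular}
\end{table}

Several of our tools are borrowed. Recursive majority goes back to von Neumann \cite{vn}, and the pruning in Lemma~\ref{lem:core} to Upfal \cite{upfal}. Clipped averaging and recentring come from \cite{he,karimireddy}. The $L^1$ contraction in Lemma~\ref{lem:flat} is the argument of Crandall and Tartar \cite{ct}. The reduction from vectors to bounded scalars follows Feldman et al.\ \cite{fgv}. The lower bounds use simulation \cite{flm} and birthday \cite{gr} arguments. A factor $n^{\Omega(\alpha)}$ of similar origin appears in testing noisy cluster structure \cite{ckkmp}.

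\section{Markov Chain Mirror Descent With Malicious Nodes}

\subsection{Problem Settings}

The network has node set $\mathcal V=[n]$ with $n\ge3$. An unknown set $\Mal$ of at most $\alpha n$ nodes is malicious, and $\Hon=\mathcal V\setminus\Mal$ is honest. One honest node, the \emph{learner}, wants to solve
\[
\min_{x\in\X} f(x):=\frac1{|\Hon|}\sum_{v\in\Hon}f_v(x),
\]
where $\X\subseteq\mathbb R^d$ is closed and convex. The set $\Mal$ is fixed before the run. Its members collude, have unlimited computing power, and see all data and all past coin flips. Communication is synchronous, and a node knows which neighbour sent each message.

We count the steps of the learner's token, each of which takes at most one message. Malicious nodes can also pose as learners. We assume that nodes serve such requests in parallel, and do not charge them to the learner. Our notation is as follows.
\begin{itemize}[leftmargin=*,itemsep=0pt]
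\item $\pi$ is the uniform distribution on $\mathcal V$, and $P$ is the transition matrix of the walk.
\item $B_\Phi$ is the Bregman divergence of $\Phi$, and $\nrm{\cdot}_*$ is the dual of $\nrm{\cdot}$.
\item $\kappa\in(0,1]$ is a free parameter. Positive constants $c,C$ are absolute, and $c_\kappa,C_\kappa$ may depend on $\kappa$ and on the constant $\chi$ of Assumption~\ref{as:geo}. All may change from line to line.
\item $\Gamma:=\tau e^{C\alpha\tm}$. The symbol $\Ot$ hides $C_\kappa$ and powers of logarithms of the parameters.
\end{itemize}

\subsection{Algorithm}

The basic operation is a \emph{remote call of length $\ell$}. The token walks $\ell$ steps according to $P$, runs a procedure at the endpoint, and carries the reply back along the same edges. Every procedure has a fixed duration. A node that forwards a request gives it a fresh tag, and accepts the reply only from the same neighbour, with that tag, at the scheduled time. A missing or invalid reply is replaced by a default value. Hence a malicious node affects only the calls whose walks pass through it.

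We first estimate an average. Suppose that each honest node $v$ can draw independent samples $Y_v\in[-1,1]$, and let $\theta=|\Hon|^{-1}\sum_{v\in\Hon}\E Y_v$. Valid replies lie in $[-1,1]$. Write $[y]_I$ for the point of the interval $I$ nearest to $y$, and let
\[
\psi_h(a,b):=a+\big[(b-a)/2\big]_{[-h,h]} .
\]
Given $\eps$, set $\Lambda=\lceil\log_2(1/\eps)\rceil$, $K=\lceil48/\kappa\rceil$ and $S=1+\lceil\log_2\Lambda\rceil$. For $s\ge1$, set
\[
w_s=2^{2-s},\qquad r_s=Ks^2,\qquad b_s=\lceil\Lambda/r_s\rceil .
\]
The list of \emph{levels} $(h_1,\ell_1),\dots,(h_J,\ell_J)$ consists of stages $s=1,\dots,S$. Stage $s$ has $4r_s$ copies of $(w_s/2,\,2\tau)$, followed by $14b_s$ copies of $(w_s/(8b_s),\,2\tau r_s)$. Finally, set
\[
p=\tfrac1{100},\quad \ell_*=\min\{\lfloor p/(2\alpha)\rfloor,\,11\tm\},\quad k=\lceil\tm/\ell_*\rceil,\quad \ell_\circ=\tm+\tau\Lambda,\quad \omega=\tau/\ell_\circ .
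\]

\begin{algorithm}[h]
\caption{Robust averaging by a branching walk.}
\label{alg:avg}
\begin{algorithmic}[1]
\State $\mathrm{Flatten}_0$: return a fresh local sample.
\State $\mathrm{Flatten}_j$: get $a$ from a local call to $\mathrm{Flatten}_{j-1}$, and $b$ from a remote call to $\mathrm{Flatten}_{j-1}$ of length $\ell_j$. Return $\psi_{h_j}(a,b)$.
\State $\mathrm{Mean}(N,I)$: get $y_1,\dots,y_N$ from remote calls to $\mathrm{Flatten}_J$ of length $\tau\Lambda$. Return $\frac1N\sum_i[y_i]_I$.
\State $\mathrm{Vote}_0(I)$: return $\mathrm{Mean}(\lceil2\Lambda\eps^{-2}\rceil,I)$.
\State $\mathrm{Vote}_j(I)$: return the median of three remote calls to $\mathrm{Vote}_{j-1}(I)$ of length $\ell_*$.
\State $\mathrm{Average}$: get $y$ from $\mathrm{Vote}_{2k}([-2,2])$. Return $\mathrm{Vote}_{2k}([y-2/\Lambda,\,y+2/\Lambda])$.
\State $\mathrm{Probe}(y)$: get $z$ from a remote call to $\mathrm{Mean}(\lceil2\Lambda\omega^{-2}\rceil,[y-2/\Lambda,\,y+2/\Lambda])$ of length $\ell_\circ$. Return $[z]_{[y-2\omega,\,y+2\omega]}$.
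\end{algorithmic}
\end{algorithm}

Applied to gradients, these procedures give two estimates, constructed in Lemma~\ref{lem:vec}. An \emph{accurate} estimate has error at most $\delta$ with high probability. A \emph{cheap} estimate has bias at most $\delta$. Algorithm~\ref{alg:main} uses them in mirror descent.

\begin{algorithm}[h]
\caption{\textsc{BranchOn}: Branching Mirror Descent On Data Federation.}
\label{alg:main}
\begin{algorithmic}[1]
\Require Accuracy $\delta$, failure probability $\nu$, initial model $x_1$, step sizes $\eta_1,\dots,\eta_N$.
\State $\mathrm{Descend}$: for $t=1,\dots,N$, estimate $\nabla f(x_t)$ by $g_t$, and set $x_{t+1}=\arg\min_{x\in\X}\ip{g_t,x}+B_\Phi(x,x_t)/\eta_t$.
\If{$f$ is convex}
\State Make $O(\log(2/\nu))$ remote calls of length $\ell_*$ to $\mathrm{Descend}$ with cheap estimates. Call $i$ returns an average $z_i\in\X$ of its iterates.
\State Using accurate estimates, compute approximations $D_{ij}$ of $f(z_i)-f(z_j)$.
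\State \Return a model $z_i$ with $D_{ij}\le2\delta\nrm{z_i-z_j}$ for all $j$, or $x_1$ if there is none.
\Else
\State Run $\mathrm{Descend}$ at the learner with accurate estimates.
\State \Return the $x_t$ that minimizes $\nrm{x_{t+1}-x_t}$.
\EndIf
\end{algorithmic}
\end{algorithm}

The design has three features.
\begin{itemize}[leftmargin=*]
\item \textbf{Narrowing without bias.} Since $\psi_h(a,b)+\psi_h(b,a)=a+b$, clipping preserves the mean exactly. $\mathrm{Flatten}$ narrows the range of the samples using short walks. Long walks are used only when the range is already small, so the total influence of the attack is $O(\alpha\tau)$.
\item \textbf{Sparse branching.} The token must get $\tm$ steps away from the learner, but $\mathrm{Vote}$ branches only once in about $1/\alpha$ steps. This gives $e^{O(\alpha\tm)}$ leaves.
\item \textbf{Travelling optimization.} A learner near malicious nodes may be unable to obtain cheap estimates. It therefore sends the model away to be trained, and verifies the results afterwards.
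\end{itemize}

\section{Theoretical Analysis}

\subsection{Assumptions}

\begin{Assumption}[Markov chain]\label{as:chain}
$P$ is symmetric, stochastic and positive semidefinite, and moves only along edges. Each node knows its own row. The nodes know $\alpha$ and integers $\tau\le\tm\le\lceil\tau\ln n\rceil$ such that $\lambda_2(P)\le1-1/\tau$ and $\max_{u,v}P^{\tm}(u,v)\le2/n$.
\end{Assumption}

The lazy Metropolis chain on any connected network qualifies, and $\tm=\lceil\tau\ln n\rceil$ is always allowed.

\begin{Assumption}[Geometry]\label{as:geo}
$\Phi$ is a mirror map on $\X$ that is $1$-strongly convex for $\nrm{\cdot}$. There are known vectors $a_1,\dots,a_m$ with $\nrm x\le\sum_i|\ip{a_i,x}|\le\chi\nrm x$ for all $x$.
\end{Assumption}

The $\ell_1$ norm, used with the entropy map, has $\chi=1$ and $m=d$. The $\ell_q$ norms with $1<q\le2$ have $\chi=2$ and $m=O_q(d)$ \cite{figiel,js}.

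\begin{Assumption}[Bounded gradient]\label{as:grad}
At any $x\in\X$, an honest node $v$ can draw independent stochastic gradients $g_v(x)$. The average of their expectations over $\Hon$ is a (sub)gradient $\nabla f(x)$. We have $\nrm{\nabla f(x)}_*\le G$ and, almost surely, $\nrm{g_v(x)-\nabla f(x)}_*\le\zeta$, where $\zeta\le G$.
\end{Assumption}

\subsection{Convergence Rate}

All three rates rest on the following ergodic theorem for a network under attack.

\begin{Theorem}[Robust averaging]\label{th:avg}
Under Assumption~\ref{as:chain}, let $\alpha\tau\le c_\kappa$. For every malicious set there is a \emph{core} $\Core\subseteq\Hon$ with $|\Core|\ge(1-C\alpha\tau)n$, which depends only on $P,\Mal,\alpha$ and $\tm$, with the following property. For every learner in $\Core$, every $\eps\in[\alpha\tau,c_\kappa]$, all data and every attack, $\mathrm{Average}$ returns $\theta$ up to an error of $C_\kappa\eps$, with probability at least $0.98$. It takes at most
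\[
C_\kappa\,e^{C\alpha\tm}\big(\tm+\tau\eps^{-2-\kappa}\big)\quad\text{steps.}
\]
\end{Theorem}

For $\alpha=0$, this is the usual cost $\tm+\tau\eps^{-2}$ of Markov chain Monte Carlo, up to $\eps^{-\kappa}$. The core does not depend on the data, so the theorem also applies to gradients at adaptively chosen models.

In the next three theorems, Assumptions~\ref{as:chain}--\ref{as:grad} hold, the learner is in $\Core$, and the accuracy satisfies
\begin{equation}\label{eq:delta}
C_\kappa\,\zeta\alpha\tau\le\delta\le\zeta .
\end{equation}
Each conclusion holds with probability at least $1-\nu$ under every attack. The proofs specify $N$ and $\eta_t$.

\subsubsection{Analysis for Convex Loss}

\begin{Theorem}[Convex loss]\label{th:cvx}
Let $f$ be convex, and let $B_\Phi(x,x_1)\le R^2$ on $\X$. Then \textsc{BranchOn} returns $\hat x$ with $f(\hat x)-f(x^*)\le C\delta R$ in $\Ot\big(\Gamma(G/\delta)^2(\zeta/\delta)^\kappa\big)$ steps.
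\end{Theorem}

\begin{Remark}
After $T$ steps, the error is $\Ot\big(GR\,(\Gamma/T)^{1/(2+\kappa)}\big)+C_\kappa\zeta R\,\alpha\tau$. The second term has no logarithm and does not involve the mixing time.
\end{Remark}

\subsubsection{Analysis for Strongly Convex Loss}

\begin{Theorem}[Strongly convex loss]\label{th:sc}
Let $f-\mu\Phi$ be convex, with $\mu>0$. Then \textsc{BranchOn} returns $\hat x$ with $f(\hat x)-f(x^*)\le C\delta^2/\mu$ in $\Ot\big(\Gamma(G/\delta)^2(\zeta/\delta)^\kappa\big)$ steps.
\end{Theorem}

\begin{Remark}
After $T$ steps, the error is $\Ot\big(\frac{G^2}\mu(\Gamma/T)^{2/(2+\kappa)}\big)+C_\kappa(\zeta\alpha\tau)^2/\mu$.
\end{Remark}

\subsubsection{Analysis for Non-convex Loss}

Suppose that $\nrm{\nabla f(x)-\nabla f(y)}_*\le L\nrm{x-y}$. Let $x^+$ be the exact mirror step from $x$ with step size $1/(2L)$, and let $\mathcal G(x)=2L(x-x^+)$. In the unconstrained Euclidean case, $\mathcal G=\nabla f$.

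\begin{Theorem}[Non-convex loss]\label{th:nc}
Let $f(x_1)-\inf f\le\Delta$. Then \textsc{BranchOn} returns $\hat x$ with $\nrm{\mathcal G(\hat x)}\le4\delta$ in $\Ot\big(\Gamma(1+L\Delta/\delta^2)(\zeta/\delta)^{2+\kappa}\big)$ steps.
\end{Theorem}

\subsection{Lower Bounds}

We now allow any randomized protocol without pre-distributed keys, with messages of any size. A node other than the learner acts only after it has received a message. The \emph{cost} of a protocol is its expected number of messages when no node is malicious, maximized over learners and data.

\begin{Definition}
Let each honest node hold a number in $[-1,1]$, and let $\theta$ be their average. A protocol has \emph{resolution} $\eps$ if, for every $\Mal$ with $|\Mal|\le\alpha n$, more than $n/2$ honest learners are \emph{successful}. This means that for all data with $|\theta|\ge\eps$, and every attack, they output the sign of $\theta$ with probability at least $3/4$.
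\end{Definition}

\begin{Theorem}[Optimality]\label{th:low}
For every integer $b\ge1$ and every even $n_0\ge\max\{b,C\}$, there is a network with $n=bn_0$ nodes and degree at most $b+2$ that satisfies Assumption~\ref{as:chain} with $\tau=240b$ and $\tm=\lceil\tau\ln n\rceil$, and has the following property. Let $1/n\le\alpha\le1/(10b)$. If a protocol has resolution $\eps\le1/4$ and cost $M$, then, even if it knows the network:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\eps>c\,\alpha\tau$;
\item $M\ge c\,e^{c\alpha\tm}$;
\item $M+1\ge c\,\eps^{-2}$, provided that $n\ge20\eps^{-2}$.
\end{enumerate}
For $b=1$, almost every cubic graph is such a network.
\end{Theorem}

\begin{Remark}
These bounds apply to all three classes of losses. If node $v$ holds $\theta_v$, take $f_v(x)=\zeta\theta_vx/2$ on $[-R,R]$, or $f_v(x)=\mu x^2/2+\zeta\theta_vx/2$ on $[-\zeta/\mu,\zeta/\mu]$ with $L=\mu$. Each of the guarantees in Theorems~\ref{th:cvx}--\ref{th:nc} then reveals the sign of $\theta$ whenever $|\theta|\ge C\delta/\zeta$. Hence the lower limit in \eqref{eq:delta} and the exponential factor in $\Gamma$ are both necessary.
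\end{Remark}

Part (b) uses the fact that the successful learners are fixed before the data, as in \cite{dppu}. This parallels the worst-case starting state in bounds that involve $\tm$.

One might hope to obtain Theorem~\ref{th:avg} from a robust sampler. The next result rules this out.

\begin{Theorem}[No robust sampling]\label{th:samp}
Take a uniformly random cubic graph on $[n]$. Each node knows only its own identifier and those of its neighbours, and holds an independent uniform label in $[0,1]$. Each node other than the learner is malicious independently with probability $\alpha$. Consider a protocol that sends at most $M=o(\sqrt n)$ messages in every attack-free run on every cubic graph on $[n]$, where $M\ge1$. There is an attack under which, for every $r$, it outputs the label of an honest node at distance at least $r$ with probability $O\big((1-\alpha)^r+M^2/n\big)$.
\end{Theorem}

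For fixed $\alpha>0$ and $r=\frac12\log_2n$, this probability tends to zero, although all but $O(\sqrt n)$ nodes are that far away.

\section{Case Studies}

We report no experiments, and instead evaluate the bounds on three topologies. On the complete graph, $\tau=\tm=1$, so the error is $O(\alpha)$ and the extra factor is constant. On the hypercube, $\tau=\log_2n$ and $\tm=O(\log n\log\log n)$, so the extra factor is at most $(\log n)^{O(\alpha\tau)}$. On random regular graphs, the upper and lower bounds meet.

\begin{Corollary}
On almost all cubic graphs, let $\alpha\ge1/n$ and $\max\{C_\kappa\alpha,\sqrt{20/n}\}\le\eps\le c_\kappa$. The least cost of resolution $\eps$ lies between
\[
c\,n^{c\alpha}\eps^{-2}/\ln^2n\qquad\text{and}\qquad C_\kappa\,n^{C\alpha}\eps^{-2-\kappa}\ln n .
\]
In particular, constant resolution has polylogarithmic cost if and only if $\alpha=O(\log\log n/\log n)$.
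\end{Corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:avg}. If $\alpha\ge1/\ln n$, then $\eps^{-2}=O(\ln^2n)$, and Theorem~\ref{th:low}(b) gives the lower bound. Otherwise $n^\alpha\le e$, and part (c) gives it.
\end{proof}

\section{Conclusion}

A travelling model can learn in the presence of a constant fraction of malicious nodes while contacting a vanishing fraction of the network. The relaxation time determines the attainable error, and the mixing time determines the exponent of the extra cost. Some limitations remain. We have not determined the constant in that exponent or removed $\eps^{-\kappa}$, and our constants are large. The linear factor $\tau$ in the cost is not shown to be necessary for protocols that need not follow the chain. We also assume synchrony, a reversible chain, and a malicious set that is fixed in advance.

\appendix
\section*{Appendix}
\setcounter{section}{1}

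We use the following conventions. Throughout, $\alpha\tau\le\eps\le c_\kappa$.

\paragraph{The ideal tree.} Give each malicious node the sample $0$, and let it follow Algorithm~\ref{alg:avg}. A call then produces a random tree of walks and samples. We couple this tree with the real run, so that they agree on each branch up to its first malicious node. The mean sample over $\mathcal V$ is $\theta_0=(1-|\Mal|/n)\theta$, and $|\theta_0-\theta|\le\eps$.

\paragraph{Envelopes.} A walk is \emph{dirty} if it contains a malicious node, endpoints included, and \emph{clean} otherwise. Let $X$ be the ideal output of a call to $\mathrm{Flatten}$, $\mathrm{Mean}$ or $\mathrm{Vote}$. Define $X^+$ and $X^-$ by evaluating the ideal tree with every dirty reply replaced by $+1$ and $-1$, respectively. All the rules are nondecreasing in each argument. By induction, $X$ lies in $[X^-,X^+]$, and so does the real output of a call reached by clean walks, whatever the attack. The envelopes depend only on the ideal tree and $\Mal$.

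\paragraph{Stationarity.} Unless the root of a call is specified, it has law $\pi$. A walk of length $\ell\ge1$ is then dirty with probability at most $\alpha(\ell+1)\le2\alpha\ell$. For $F:\mathcal V\to\mathbb R$,
\begin{equation}\label{eq:gap}
\Var_\pi(P^\ell F)\le e^{-2\ell/\tau}\Var_\pi F .
\end{equation}
Let $Z$ and $Z'$ be the same function of two independent copies of a call, run at the two ends of the walk. Then $(Z,Z')$ is exchangeable, because $P$ is symmetric. Conditioning on the two ends and using \eqref{eq:gap} gives
\begin{equation}\label{eq:cov}
\operatorname{Cov}(Z,Z')\le e^{-\ell/\tau}\Var Z .
\end{equation}

\subsection{Proof of Theorem \ref{th:avg}}

Take $\Core$ from Lemma~\ref{lem:core}. Let $Q=P^{\ell_*}$ and $\rho=e^{-\ell_*/\tau}$. Since $\alpha\tau$ is small, $\ell_*\ge11\tau$, and so $\rho\le p^2/4$.

Fix $I\supseteq[\theta_0-1/\Lambda,\theta_0+1/\Lambda]$. Say that a call to $\mathrm{Vote}_j(I)$ is \emph{safe} if both envelopes are within
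\[
\xi(I):=C_\kappa\eps(1+\Lambda|I|)
\]
of $\theta_0$. For the output $V$ of $\mathrm{Vote}_0(I)$, we have
\[
|V^\pm-\theta_0|\le\eps+(|V-\theta_0|-\eps)_++(V^+-V^-).
\]
By Lemma~\ref{lem:mean} and Markov's inequality, we can choose $C_\kappa$ so that $\mathrm{Vote}_0(I)$ is unsafe with probability at most $p^2/2$ at a uniform root.

Let $A_j$ be the set of core nodes at which $\mathrm{Vote}_j(I)$ is unsafe with probability more than $p$. Then $\pi(A_0)\le p/2$. Suppose that $v\in\Core$ and $Q(v,A_j)\le p$. A branch from $v$ is clean and ends in a safe call, unless one of four events occurs:
\begin{itemize}[itemsep=0pt]
\item the walk is dirty, which has probability at most $2p$;
\item it ends outside $\Core$, which has probability at most $p$;
\item it ends in $A_j$, which has probability at most $p$;
\item it ends in $\Core\setminus A_j$ and the call is unsafe, which has probability at most $p$.
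\end{itemize}
The three branches are independent, and two good branches make the median safe. Hence $\mathrm{Vote}_{j+1}(I)$ is unsafe at $v$ with probability at most $3(5p)^2\le p$. This proves
\begin{equation}\label{eq:rec}
A_{j+1}\subseteq\{v:Q(v,A_j)>p\}.
\end{equation}

If $\pi(A_j)\le p/2$, then \eqref{eq:gap} and Chebyshev's inequality give
\[
\pi(A_{j+1})\le\frac{\rho^2\pi(A_j)}{(p/2)^2}\le p\,\pi(A_j).
\]
Thus $\pi(A_k)\le p^{k+1}/2$. Relation \eqref{eq:rec} also gives $\mathbf 1_{A_{j+1}}\le p^{-1}Q\mathbf 1_{A_j}$. Since $k\ell_*\ge\tm$,
\[
\mathbf 1_{A_{2k}}\le p^{-k}Q^k\mathbf 1_{A_k}\le2p^{-k}\pi(A_k)\le p<1 .
\]
So $A_{2k}$ is empty, and $\mathrm{Vote}_{2k}(I)$ is safe with probability at least $0.99$ at every core node.

The first vote in $\mathrm{Average}$ has error at most $C_\kappa\eps(1+4\Lambda)$, which is at most $1/\Lambda$ for $\eps\le c_\kappa$. The second interval then contains $[\theta_0-1/\Lambda,\theta_0+1/\Lambda]$ and has length $4/\Lambda$. The second vote therefore has error at most $5C_\kappa\eps$.

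By Lemma~\ref{lem:flat}, $\mathrm{Vote}_0$ takes $T_0\le C_\kappa\tau\eps^{-2-\kappa}$ steps. The durations satisfy $T_j=3(T_{j-1}+2\ell_*)$, so $T_{2k}\le9^k(T_0+3\ell_*)$. Finally, $\ell_*\le11\tm$ and $k\le1+400\alpha\tm$. \qed

\subsection{Proof of Theorems \ref{th:cvx} and \ref{th:sc}}

\paragraph{One run.} By Lemma~\ref{lem:vec}, each remote call to $\mathrm{Descend}$ is clean and ends in the set $\Del$ with probability at least $0.95$. Consider such a call. Its estimates satisfy $\nrm{g_t}_*\le U:=4\chi G$, and have bias at most $\delta$ given the past. Let $N=\lceil U^2/\delta^2\rceil$ and $\beta_t=\E B_\Phi(x^*,x_t)$. The standard mirror descent inequality gives
\begin{equation}\label{eq:md}
\E\ip{\nabla f(x_t),x_t-x^*}\le\frac{\beta_t-\beta_{t+1}}{\eta_t}+\frac{\eta_tU^2}2+\delta\,\E\nrm{x_t-x^*}.
\end{equation}

For convex loss, $\X$ has diameter at most $3R$. Take $\eta_t=R/(U\sqrt N)$. Summing \eqref{eq:md} shows that the uniform average of the iterates has expected error at most $\frac32RU/\sqrt N+3\delta R\le5\delta R$.

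For strongly convex loss, the left side of \eqref{eq:md} is at least $\E f(x_t)-f(x^*)+\mu\beta_t$. The last term is at most $\mu\beta_t/2+\delta^2/\mu$. With $\eta_t=4/(\mu(t+1))$, we obtain
\[
t\big(\E f(x_t)-f(x^*)\big)\le\frac\mu4\big(t(t-1)\beta_t-t(t+1)\beta_{t+1}\big)+\frac{2U^2+t\delta^2}\mu .
\]
So the average with weights proportional to $t$ has expected error at most $4U^2/(\mu(N+1))+\delta^2/\mu\le5\delta^2/\mu$.

By Markov's inequality, each call succeeds with probability at least $0.47$, whatever happened before. With probability $1-\nu/2$, some $z_j$ therefore has error at most $10\delta R$, or $10\delta^2/\mu$, respectively.

\paragraph{Selection.} For a pair $z_i,z_j$, let each node average its stochastic gradients at the points $z_j+\frac sq(z_i-z_j)$ for $s=1,\dots,q$, where $q=\lceil2G/\delta\rceil$. This takes no communication, and the resulting vector satisfies the hypotheses of Lemma~\ref{lem:vec}. Let $D_{ij}$ be the inner product of its accurate estimate with $z_i-z_j$.

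The directional derivative of $f$ along the segment is monotone. Its Riemann sum therefore differs from $f(z_i)-f(z_j)$ by at most $2G\nrm{z_i-z_j}/q$. With probability $1-\nu/2$, all pairs satisfy
\[
|D_{ij}-f(z_i)+f(z_j)|\le2\delta\nrm{z_i-z_j}.
\]
The best candidate then passes the test in Algorithm~\ref{alg:main}. Any $z_i$ that passes it has $f(z_i)\le f(z_j)+4\delta\nrm{z_i-z_j}$ for all $j$.

For convex loss, the error is thus at most $22\delta R$. For strongly convex loss, let $e_i=f(z_i)-f(x^*)$. Then $4\delta\nrm{z_i-x^*}\le4\delta\sqrt{2e_i/\mu}\le e_i/2+16\delta^2/\mu$. Hence $e_i\le3e_j+64\delta^2/\mu\le94\delta^2/\mu$.

We used $\Ot(G^2/\delta^2)$ cheap estimates and $\Ot(1)$ accurate ones, which gives the number of steps. \qed

\subsection{Proof of Theorem \ref{th:nc}}

Take $\eta_t=1/(2L)$ and $N=\lceil L\Delta/\delta^2\rceil$. With probability $1-\nu$, all $N$ estimates have error at most $\delta$. Let $d_t=\nrm{x_{t+1}-x_t}$. A mirror step of size $\eta$ satisfies $\ip{g_t,x_{t+1}-x_t}\le-d_t^2/\eta$, and is $\eta$-Lipschitz in $g_t$ \cite{glz}. The first fact and smoothness give
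\[
f(x_{t+1})-f(x_t)\le-2Ld_t^2+\delta d_t+\tfrac L2d_t^2\le-Ld_t^2+\frac{\delta^2}{2L}.
\]
Summing gives $L^2\min_td_t^2\le L\Delta/N+\delta^2/2\le\frac32\delta^2$. The second fact gives $\nrm{\mathcal G(x_t)}\le2Ld_t+\delta$. Therefore $\nrm{\mathcal G(\hat x)}\le(\sqrt6+1)\delta$. \qed

\subsection{Proof of Theorem \ref{th:low}}

\paragraph{The network.} Let $r=\lfloor\frac14\log_2n_0\rfloor$. Almost every cubic graph on $n_0$ vertices has two properties. Its second adjacency eigenvalue is at most $2.9$ \cite{friedman}. Moreover, for at least $9/10$ of its vertices, the ball of radius $r$ induces a tree; this holds because a given ball contains a cycle with probability $O(4^r/n_0)$.

Fix such a graph, call its vertices \emph{hubs}, and attach $b-1$ leaves to each hub. Let $P$ equal $1/12$ on edges between hubs and $1/(4b)$ on leaf edges, with the remaining mass on the diagonal. The diagonal is at least $1/2$, so $P$ is positive semidefinite. For any $F$, comparing each leaf with its hub gives
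\[
n\Var_\pi F\le2\sum_{\text{leaf edges}}(F_u-F_v)^2+20b\sum_{\text{hub edges}}(F_u-F_v)^2\le240b\sum_{\text{edges}}P_{uv}(F_u-F_v)^2 .
\]
So $\tau=240b$ is valid.

\paragraph{Part (a).} For $b\ge2$, let $\lfloor\alpha n\rfloor$ hubs be malicious and silent. They cut off between $\alpha bn/4$ and $n/10$ leaves. Give these leaves a common value $\pm1$, and give all other nodes $0$. Then $|\theta|\ge\alpha b/4$, but a learner that is not one of these leaves has the same view for both signs.

For $b=1$, give the values $+1$ and $-1$ to two disjoint sets of $\lfloor\alpha n\rfloor$ nodes, and $0$ to the rest. Let every node follow the protocol. Declaring one set or the other malicious gives $\theta\ge\alpha/2$ or $\theta\le-\alpha/2$, with the same execution. Some learner would have to be successful in both cases.

\paragraph{Part (b).} Make each hub malicious independently with probability $q=\alpha b/20$. Then $|\Mal|\le\alpha n$ with probability at least $19/20$. Choose a uniform learner $v$. With probability at least $\frac{19}{20}(\frac12-\frac1{10})\ge\frac13$, we have $|\Mal|\le\alpha n$, the learner is successful, and the ball around its hub is a tree.

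Call a node \emph{near} if its hub is at distance less than $r$ from the hub of $v$, and \emph{far} otherwise. For $\sigma\in\{0,+1,-1\}$, give far nodes the value $\sigma$ and near nodes the value $0$. At most $n/10$ nodes are near, so $\sigma\theta\ge1/2$ when $\sigma\ne0$. Let $E^\sigma$ be an attack-free execution on these data. We take the three executions independent of each other and of $\Mal$.

Let $Z$ be the set of nodes joined to $v$ by a path of honest near nodes. An \emph{exit} is an edge from $Z$ to an honest node outside $Z$. An exit ends at a hub at distance $r$, and the tree path to that hub is honest. Hence a given edge is an exit with probability at most $(1-q)^r$.

On data $\sigma=\pm1$, the malicious nodes run two simulations. Towards $Z$, they simulate all nodes outside $Z$ with data $0$. Towards the other honest nodes, they simulate $Z\cup\Mal$ with data $\sigma$. Both simulations treat the exits as silent. Couple the coins of $Z$ and of the first simulation with $E^0$. Couple the remaining coins with $E^\sigma$. Suppose that no exit carries a message in $E^0$ or $E^\sigma$. By induction on the rounds, the nodes of $Z$ then see exactly $E^0$, and the other honest nodes see exactly $E^\sigma$.

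The output of $v$ is thus the same for both signs, unless one of the three executions uses an exit. For a successful learner, the two outputs differ with probability at least $1/2$. The executions use at most $3M$ edges in expectation, so
\[
3M(1-q)^r\ge\tfrac13\cdot\tfrac12 .
\]
Since $n_0\ge\max\{b,C\}$, we have $r\ge\frac18\ln n$. Hence $M\ge n^{\alpha b/160}/18\ge c\,e^{c\alpha\tm}$.

\paragraph{Part (c).} Let $\Mal=\emptyset$, and fix a successful learner. Draw independent values in $\{\pm1\}$ with mean $2\eps$, or with mean $-2\eps$. By Chebyshev's inequality, $\theta$ is within $\eps$ of that mean with probability at least $0.95$. So the learner identifies the mean with probability at least $0.7$. An execution reads at most $M+1$ values in expectation, and each contributes $O(\eps^2)$ to the Kullback--Leibler divergence. The chain rule and Pinsker's inequality give $(M+1)\eps^2\ge c$. \qed

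\subsection{Proof of Theorem \ref{th:samp}}

When a malicious node first receives a message, it keeps the sender as a neighbour. It replaces its other two neighbours by invented infinite binary trees, with independent uniform identifiers and labels. It then runs the protocol faithfully on itself and on those trees.

Generate the graph by the configuration model, revealing the neighbours of an honest node when that node is first activated. The first $M+1$ messages, real or invented, reveal $O(M)$ identifiers. Outside an event of probability $O(M^2/n)$, these are distinct and can be coupled with independent uniform identifiers. The run is then an attack-free run on the infinite cubic tree. It has at most $M$ messages, since the explored subtree extends to a cubic graph on $[n]$.

This run on the tree is independent of the marks that say which nodes are malicious. Almost surely, its output is the label of one explored node, or of no node. That node is real and honest only if its path from the root is unmarked. At depth at least $r$, this has probability at most $(1-\alpha)^r$, and depth bounds graph distance. Conditioning the configuration model on being simple costs a constant factor. \qed

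\subsection{Useful lemmas}

\begin{Lemma}\label{lem:flat}
$\mathrm{Flatten}_J$ takes at most $C_\kappa\tau\eps^{-2\kappa/3}$ steps. Its ideal output $X$ satisfies
\[
\E X=\theta_0,\qquad \E(X^+-X^-)\le C_\kappa\eps,\qquad \E\big(|X-\theta_0|-1/\Lambda\big)_+\le32\eps .
\]
\end{Lemma}

\begin{proof}
The number of levels satisfies $J\le4KS^3+14S+24\Lambda/K$, which is at most $\kappa\Lambda/2+C_\kappa S^3$. The duration is at most $2^{J+1}\cdot2\tau KS^2$, and $S=O(\log\Lambda)$. This gives the bound on the steps.

\emph{One level.} The map $\psi_h$ is nondecreasing in both arguments. The pair $\psi_h(a,b),\psi_h(b,a)$ lies between $a$ and $b$, and has sum $a+b$. By exchangeability, a level preserves the mean and does not increase the variance. Next, let $Z,W$ be two functions of a call, and let $Z',W'$ be their copies at the other end of the walk. Monotonicity gives
\begin{equation}\label{eq:l1}
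\E|\psi_h(Z,Z')-\psi_h(W,W')|\le\E\psi_h(Z\vee W,Z'\vee W')-\E\psi_h(Z\wedge W,Z'\wedge W')=\E|Z-W| .
\end{equation}

\emph{The attack.} A dirty reply changes $\psi_h$ by at most $2h$. So level $j$ raises the mean of the upper envelope by at most $4\alpha h_j\ell_j$. Summing over the levels,
\[
\E X^+-\theta_0\le30\alpha\tau\sum_sr_sw_s\le720K\alpha\tau .
\]
The lower envelope is symmetric.

\emph{One stage.} Drop the index $s$. Suppose that the input of a stage lies in a fixed interval of length $w$ and has mean $y$. We claim that its output leaves $[y-w/4,y+w/4]$ with probability at most $4\eps$.

In the first $4r$ levels, no clipping occurs. By \eqref{eq:cov}, each multiplies the variance by at most $(1+e^{-2})/2\le2^{-3/4}$. From then on, the variance is at most $2^{-3r}w^2/4$. Put $z=2^{-r}$. By Chebyshev's inequality, the value exceeds $y+w/8$ with probability at most $16z^3\le z^2/2$.

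The remaining levels have $h=w/(8b)$. Let $u_j(i)$ be the probability that the value exceeds $y+w/8+ih$ after $j$ of them. If $\psi_h(a,a')>t$, then either $a>t+h$, or both $a$ and $a'$ exceed $t-h$. Apply \eqref{eq:cov} to the indicators of the latter events, noting that $e^{-2r}\le z^2/2$. For $i\ge1$, this gives
\[
u_{j+1}(i)\le u_j(i+1)+u_j(i-1)\big(u_j(i-1)+z^2/2\big)\le u_j(i+1)+z^2u_j(i-1).
\]
Also $u_0(i)=0$ for $i\ge7b$. Since $z\le1/4$, induction on $j$ yields
\[
u_j(i)\le z^i+z^{i-7b}(2z)^j\qquad(i\ge0).
\]
Take $j=14b$ and $i=b$, and use $(2z)^2\le z$. We get $u_{14b}(b)\le2z^b\le2\eps$. The lower tail is symmetric, and the claim follows.

\emph{All stages.} Define a comparison process on the same ideal tree. After stage $s$, clamp its value to the interval of length $w_{s+1}=w_s/2$ given by the claim. This changes it by at most $4\eps w_s$ in $L^1$. By \eqref{eq:l1}, its final value $W$ satisfies $\E|X-W|\le4\eps\sum_sw_s\le16\eps$. Moreover, $W$ lies in an interval of length $w_{S+1}\le1/\Lambda$. Therefore
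\[
(|X-\theta_0|-1/\Lambda)_+\le|X-W|+|\E W-\theta_0|,
\]
and the right side has mean at most $32\eps$.
\end{proof}

\begin{Lemma}\label{lem:mean}
Let $I\supseteq[\theta_0-1/\Lambda,\theta_0+1/\Lambda]$ and $N\ge2\Lambda/t^2$. The ideal output $V$ of $\mathrm{Mean}(N,I)$ satisfies
\[
|\E V-\theta_0|\le32\eps,\qquad \E(|V-\theta_0|-t)_+\le37\eps,\qquad \E(V^+-V^-)\le C_\kappa\eps+2\eps\Lambda|I| .
\]
\end{Lemma}

\begin{proof}
We have $|[X]_I-X|\le(|X-\theta_0|-1/\Lambda)_+$, so Lemma~\ref{lem:flat} gives the first bound. Let $F$ be the expectation of $V$ given the root. By \eqref{eq:gap}, $\E|F-\E V|\le e^{-\Lambda}\le\eps$. Given the root, the $N$ terms are independent and lie in $[-1,1]$. Hoeffding's inequality gives $\Pr(|V-F|>t)\le2e^{-\Lambda}$, and so $\E(|V-F|-t)_+\le4\eps$. This proves the second bound. Finally, clamping is $1$-Lipschitz. A walk is dirty with probability at most $2\alpha\tau\Lambda$, and then its clamped reply varies by at most $|I|$.
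\end{proof}

\begin{Lemma}\label{lem:core}
If $\alpha\tau\le c$, there is a set $\Core\subseteq\Hon$ with $\pi(\Core)\ge1-2\alpha\tau/p^2$ and the following property. From any node of $\Core$, a walk of length $\ell_*$ is dirty with probability at most $2p$, and ends outside $\Core$ with probability at most $p$.
\end{Lemma}

\begin{proof}
Let $F(v)$ be the probability that a walk of length $\ell_*$ from $v$ is clean. Then $\E_\pi F\ge1-2\alpha\ell_*\ge1-p$. Let $P_\Hon$ be the principal submatrix of $P$ on $\Hon$. We have $F=P_\Hon^{\ell_*}\mathbf 1$ on $\Hon$, and $F=0$ on $\Mal$. The eigenvalues of $P_\Hon$ lie in $[0,1]$, so
\[
F^\top(\mathrm{Id}-P)F=\mathbf 1^\top P_\Hon^{2\ell_*}(\mathrm{Id}-P_\Hon)\mathbf 1\le\mathbf 1^\top(\mathrm{Id}-P_\Hon)\mathbf 1\le|\Mal| .
\]
The spectral gap now gives $\Var_\pi F\le\alpha\tau$. By Chebyshev's inequality, $W_0=\{F<1-2p\}$ has $\pi(W_0)\le\alpha\tau/p^2$. This set contains $\Mal$.

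Start from $W=W_0$. While some $v\notin W$ has $P^{\ell_*}(v,W)>p$, add it to $W$. Suppose that $|W|$ reaches $2|W_0|>0$. A stationary walk then starts and ends in $W$ with probability more than $p\,\pi(W)/2$. By \eqref{eq:cov}, this probability is at most $\pi(W)(\pi(W)+e^{-11})$. Hence $p/2<2\alpha\tau/p^2+e^{-11}$, which is false for small $c$. So the process stops with $|W|\le2|W_0|$, and we take $\Core=\mathcal V\setminus W$.
\end{proof}

\begin{Lemma}\label{lem:probe}
There is a set $\Del\subseteq\Core$, independent of the data, with two properties. A walk of length $\ell_*$ from any core node is clean and ends in $\Del$ with probability at least $0.95$. Every node of $\Del$ can produce, in $\Ot(\Gamma\eps^{-\kappa})$ steps, a number in $[-1,1]$ whose expectation is within $C_\kappa\eps$ of $\theta$ under every attack.
\end{Lemma}

\begin{proof}
Let $A$ be a large constant depending on $\kappa$. Note that $\omega\le1/\Lambda$ and $1/\omega=O(\ln n+\Lambda)$. The median of $O(\Lambda)$ runs of $\mathrm{Average}$ fails with probability at most $\eps$.

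If $\omega<A\eps$, take $\Del=\Core$ and return this median. Since $1/\eps\le A/\omega$, it takes $\Ot(\Gamma)$ steps.

Now let $\omega\ge A\eps$. Then $\alpha\tm\le\alpha\tau/\omega\le1/A$, so $\ell_*=11\tm$. Let $\Del$ consist of the core nodes from which a walk of length $\ell_\circ$ is dirty with probability at most $200\alpha\ell_\circ$. By Markov's inequality, this removes at most $pn$ nodes. The endpoint of a walk of length $\ell_*$ has density at most $2$ with respect to $\pi$. Lemma~\ref{lem:core} then gives the first property, since $1-2p-p-2p=0.95$.

A node of $\Del$ first runs the median of $\mathrm{Average}$ with accuracy parameter $\omega/A\ge\alpha\tau$. In $\Ot(\Gamma)$ steps, this gives $y$ with $|y-\theta_0|\le\omega$, except with probability $\eps$. It then returns $\mathrm{Probe}(y)$, which takes $\Ot(\tau\eps^{-\kappa})$ steps.

Condition on such a $y$, and let $I'=[y-2\omega,y+2\omega]$. This interval contains $[\theta_0-\omega,\theta_0+\omega]$. Let $V$ be the ideal output of the call to $\mathrm{Mean}$, whose interval has length $4/\Lambda$. If its root were uniform, Lemma~\ref{lem:mean} with $t=\omega$ would give $|\E[V^\pm]_{I'}-\theta_0|\le C_\kappa\eps$. The actual root is within $e^{-\Lambda}\le\eps$ of uniform in total variation, by Assumption~\ref{as:chain} and \eqref{eq:gap}. This changes the expectations by at most $4\omega\eps$. If the walk is clean, the real output lies between $[V^-]_{I'}$ and $[V^+]_{I'}$. A dirty walk adds at most $200\alpha\ell_\circ\cdot4\omega=800\alpha\tau$ to the bias.
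\end{proof}

\begin{Lemma}\label{lem:vec}
Suppose that honest nodes can draw independent vectors $g_v$ whose expectations have average $\bar g$, with $\nrm{\bar g}_*\le G$ and $\nrm{g_v-\bar g}_*\le\zeta\le G$. Let $\delta$ satisfy \eqref{eq:delta}, and let $\Del$ be given by Lemma~\ref{lem:probe} with $\eps=c_\kappa\delta/\zeta$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item In $\Ot(\Gamma(\zeta/\delta)^{2+\kappa})$ steps, any core node obtains $\hat g$ with $\nrm{\hat g-\bar g}_*\le\delta$, with probability at least $1-\nu$.
\item In $\Ot(\Gamma(\zeta/\delta)^\kappa)$ steps, any node of $\Del$ obtains $\hat g$ with $\nrm{\hat g}_*\le4\chi G$ and $\nrm{\E\hat g-\bar g}_*\le\delta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The set $\{\sum_is_ia_i:|s_i|\le1\}$ has support function $\sum_i|\ip{a_i,\cdot}|$. By Assumption~\ref{as:geo}, it contains the unit ball of $\nrm{\cdot}_*$, and is contained in $\chi$ times that ball. So every vector in the ball can be encoded by $m$ coefficients in $[-1,1]$, and errors of size $e$ in the coefficients cause an error of at most $\chi e$. We encode vectors outside the ball by zero, and process all coefficients on the same walks. After $O(\log(2m/\nu))$ runs of $\mathrm{Average}$, the coordinatewise medians are all accurate with probability $1-\nu$.

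Suppose that we know $g^\circ$ and $r$ with $\nrm{g^\circ-\bar g}_*\le r$. Apply the above to $(g_v-g^\circ)/(r+\zeta)$, with a small constant accuracy parameter. This gives a new $g^\circ$ with error at most $(r+\zeta)/4$. Starting from $g^\circ=0$ and $r=G$, we reach $r\le\zeta$ after $O(1+\log(G/\zeta))$ rounds. If $\nrm{g^\circ}_*>2G$, a round has failed, and we reset $g^\circ$ to $0$.

Now encode $(g_v-g^\circ)/(2\zeta)$, and use $\eps=c_\kappa\delta/\zeta$, which is at least $\alpha\tau$ by \eqref{eq:delta}. For (a), estimate the coefficients by Theorem~\ref{th:avg}, and take a union bound over the rounds. For (b), estimate them by Lemma~\ref{lem:probe}. The result always has norm at most $2G+2\chi\zeta\le4\chi G$. If the earlier rounds succeeded, its bias is at most $2\chi\zeta C_\kappa\eps\le\delta/2$. Running those rounds with total failure probability $\delta/(10\chi G)$ adds at most $\delta/2$.
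\end{proof}

\end{document}
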